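\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\rms}{\mathrm{rms}}

\title{Brownian Attention: Density-Free Error Bounds\\ for Linear-Time Angular Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
RACE Attention approximates attention under the $P$-th power of the angular kernel in linear time. Its guarantee assumes that the average similarity $\mu$ of each query to the keys is bounded below, scales with $\|V\|_F$, and does not cover causal masking. We introduce \emph{Brownian Attention}, a data-oblivious sketch with $L$ tables of $O(P)$ features each. Under every mask, its root-mean-square error is $O(2^P/\sqrt L)\max_j\|V_j\|_2$. This bound has no bias term and does not depend on the sequence length, the dimension or $\mu$. The density $\mu$ affects only the running time, and only logarithmically. At fixed accuracy, $e^{P+O(\sqrt P)}$ features suffice on every input, whereas we prove that RACE needs $\Omega(4^P)$ already at $\mu\approx2^{-P}$. We also give a sharp bound for RACE itself. It improves the original by a factor $\sqrt{N\log N}$ in the variance term on $N$ values of equal norm, and it settles the causal case, which was left open. Finally, lower bounds for all oblivious feature maps show that our rate $L^{-1/2}$ is optimal and that our relative kernel variance is optimal up to a factor $O(P)$.
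\end{abstract}

\section{Introduction}

Linear attention~\citep{kath,performer} replaces the $N\times N$ similarity matrix by inner products of $m$ features. The keys and values are then summarized by $m$ running sums, and the cost is linear in $N$. The output, however, is a \emph{ratio} of two such sums. An additive guarantee for the kernel says little about this ratio when the denominator is small, so error bounds typically assume that it is not. We show that for angular attention a different sketch makes this assumption unnecessary.

\medskip\noindent
\textbf{Hashing Approximations to Angular Attention:}
YOSO~\citep{yoso} estimates powers of the angular kernel by hard hashing. RACE Attention, due to Joshi et al.~\citep{race}, uses soft hashing with $L$ tables and temperature $\beta$. They prove the root-mean-square (RMS) error bound
\[
O\Big(\frac P\beta+\sqrt{\frac{\log(N/\delta)}{L}}\Big)\|V\|_F
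\]
with probability $1-\delta$, provided that the average similarity of every query to the keys is at least a constant $\mu$. This leaves three gaps. First, for unit values $\|V\|_F=\sqrt N$, so the bound beats the trivial bound $2$ only when $L$ is of order $N\log N$. Second, the constant in their proof is of order $\mu^{-2}$. Here $\mu=2^{-P}$ when queries are orthogonal to keys, and $\mu$ can be arbitrarily small when they point in opposite directions. Third, the causal case is posed there as an open problem.

SOCKET~\citep{socket} analyzes a variant with hard key hashes and a soft query hash. For a single query it obtains error $\widetilde O(L^{-1/2}+\text{bias})\|V\|_2$, with constants that depend on assumed lower bounds for the normalizers and an assumed upper bound on bucket sizes. ELSAA~\citep{elsaa} combines RACE with a sparse branch and studies the rank of the resulting operator. We know of no earlier oblivious sketch of the powered angular kernel whose attention error is independent of $\mu$.

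\medskip\noindent
\textbf{Relative-Error Features:}
Hybrid random features~\citep{hybrid} reduce the relative error at small values of the softmax kernel. Closer to our work, Cheng et al.~\citep{cheng} show that ordinary Fourier features cannot preserve the Laplacian kernel distance up to relative error, and they repair this with a multi-scale Gaussian construction. They estimate a distance. We need an unbiased estimate of the $P$-th power of a distance, in a form that separates queries from keys.

\medskip\noindent
\textbf{Sampling Keys is Complementary:}
Hashing-based estimators~\citep{hbe}, sensitivity sampling~\citep{ls} and attention coresets~\citep{lak,wildcat} retain or select data points. We study feature maps drawn before the data are seen, as RACE's are. Our lower bounds apply to that class only.

\medskip\noindent
\textbf{Key Idea:}
For unit vectors, the angular similarity is
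\[
\kappa(q,k)=1-\frac{\arccos(q^\top k)}{\pi}=\frac12+\frac{\arcsin(q^\top k)}{\pi}.
\]
It is also the normalized geodesic \emph{distance} from $k$ to $-q$, and distances on the sphere are the variances of the increments of L\'evy's Brownian motion~\citep{levy}. Specifically, let $B$ be the centered Gaussian process with covariance $\frac2\pi\arcsin(x^\top y)$. Then $(B(q)+B(k))/2$ is Gaussian with variance $\kappa(q,k)$, so
\begin{equation}\label{eq:idea}
\E\Big(\frac{B(q)+B(k)}2\Big)^{2P}=(2P-1)!!\;\kappa(q,k)^P .
\end{equation}
The \emph{relative} error of this estimator has the same law for all pairs, however small $\kappa$ is. By the binomial theorem, the estimator is an inner product of only $2P+1$ features. The obstacle is that exact sampling of $B$ at $N$ points calls for an $N\times N$ covariance matrix. We construct a cheap substitute for which \eqref{eq:idea} still holds exactly, up to a known constant, and whose moments are nearly Gaussian.

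Writing $v=\max_j\|V_j\|_2$, we obtain the following results.\\
\textbf{I. A density-free bound:} Brownian Attention has RMS error $O(2^Pv/\sqrt L)$ under every mask (Theorem~\ref{thm:main}).\\
\textbf{II. Exponentially fewer features:} At fixed accuracy it needs $e^{P+O(\sqrt P)}$ features (Corollary~\ref{cor:main}), while RACE needs $\Omega(4^P)$ for every $\beta$ (Proposition~\ref{prop:race}).\\
\textbf{III. A sharp bound for RACE:} For the unchanged algorithm, causal or not, we replace $\|V\|_F$ by $v$, remove $\log N$, and improve the dependence on $\mu$ (Theorem~\ref{thm:race}).\\
\textbf{IV. Lower bounds:} Every oblivious scheme needs $\Omega(4^P/\varepsilon^2)$ features for relative RMS kernel error $\varepsilon$, and $\Omega(2^P/\varepsilon^2)$ features for output error $\varepsilon v$ (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering\small
\caption{Guarantees at constant failure probability, up to absolute constants.}
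\begin{tabular}{llll}
\toprule
Method & Masks & RMS error & Features for error $\varepsilon v$\\
\midrule
RACE~\citep{race} & full & $\mu^{-2}\big(P/\beta+\sqrt{\log N/L}\big)\|V\|_F$ & $2^PN\log N/(\mu^4\varepsilon^2)$\\
RACE, Theorem~\ref{thm:race} & all & $\big(P/(\beta\mu^{1/P})+1/\sqrt{\mu L}\big)\,v$ & $2^P/(\mu\varepsilon^2)$\\
Brownian, Theorem~\ref{thm:main} & all & $2^Pv/\sqrt L$ & $P4^P/\varepsilon^2$; \ $e^{P+O(\sqrt P)}$ for fixed $\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Angular Attention}
As in the analysis of~\citep{race}, queries $Q_i$ and keys $K_j$ are unit vectors in $\R^d$, values $V_j\in\R^d$ are arbitrary, and $P\ge1$ is an integer. A \emph{mask} assigns to each row $i$ a nonempty set $\J_i\subseteq[N]$. The full mask is $\J_i=[N]$ and the causal mask is $\J_i=[i]$. Put
\[
S_{ij}=\kappa(Q_i,K_j)^P,\qquad D_i=\sum_{j\in\J_i}S_{ij},\qquad O_i=\frac1{D_i}\sum_{j\in\J_i}S_{ij}V_j .
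\]
The \emph{density} of row $i$ is $\mu_i=D_i/|\J_i|$, and $\mu=\min_i\mu_i$. We assume $\mu>0$, which only says that $O$ is defined. The error is measured by $\|\widehat O-O\|_\rms^2=\frac1N\sum_i\|\widehat O_i-O_i\|_2^2$. Note that $v\le\|V\|_2\le\|V\|_F$.

\subsection{RACE Attention}
Each of the $L$ tables draws $W\in\R^{P\times d}$ with independent standard Gaussian entries. It maps $x$ to the probability vector $\phi(x)$ on $\{\pm1\}^P$ with $\phi_u(x)\propto\exp(\beta\,u^\top\tanh(Wx))$. This is a soft version of SimHash~\citep{charikar}. Let $\widehat S_{ij}$ be the average of $\phi(Q_i)^\top\phi(K_j)$ over the tables. RACE outputs
\begin{equation}\label{eq:ratio}
\frac{\sum_{j\in\J_i}\widehat S_{ij}V_j}{\sum_{j\in\J_i}\widehat S_{ij}} .
\end{equation}
For the full and causal masks, these are Algorithms 1 and 2 of~\citep{race}. They use $2^PL$ features.

\section{Introducing Brownian Attention}

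\begin{algorithm}[H]
\caption{Brownian Attention}\label{alg}
\textbf{Input:} $Q,K,V$ and a mask; power $P$; number of tables $L$; number of octaves $T$.\\
\textbf{Output:} $\widehat O\in\R^{N\times d}$.
\begin{algorithmic}[1]
\State Set $M=160P^2$, \ $p=1/(4P^2)$, \ $c_P=(2P-1)!!\,(1-p)^P\,M(M-1)\cdots(M-P+1)$.
\For{$\ell=1,\dots,L$}
\State Independently draw waves $b_1,\dots,b_M$ from \eqref{eq:wave} and coefficients $z_1,\dots,z_M$ from \eqref{eq:z}.
\State Put $B(x)=\sum_{a=1}^M\sqrt{z_a}\,b_a(x)$, with any fixed choice of square roots.
\State For $t=0,\dots,2P$, put $\varphi^{(\ell)}_t(x)=c_P^{-1}\binom{2P}{t}(B(x)/2)^{2P-t}$ and $\psi^{(\ell)}_t(x)=(B(x)/2)^t$.
\State Form the sums $A_i^{(\ell)}=\sum_{j\in\J_i}\psi^{(\ell)}(K_j)$ and $H_i^{(\ell)}=\sum_{j\in\J_i}\psi^{(\ell)}(K_j)V_j^\top$.
\EndFor
\State $\mathtt{Num}_i=\frac1L\operatorname{Re}\sum_\ell\varphi^{(\ell)}(Q_i)^\top H_i^{(\ell)}$ and $\mathtt{Den}_i=\frac1L\operatorname{Re}\sum_\ell\varphi^{(\ell)}(Q_i)^\top A_i^{(\ell)}$.
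\State Let $\widehat O_i$ be the projection of $\mathtt{Num}_i/\mathtt{Den}_i$ onto the centered ball of radius $\max_{j\in\J_i}\|V_j\|_2$, or $0$ if $\mathtt{Den}_i=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Waves that Resolve Every Scale}
Define
\[
h(\omega)=\frac8{\pi^2}\,\omega\int_0^\infty e^{-\omega^2(\cosh u-1)}\,du ,\qquad \omega>0 .
\]
Lemma~\ref{lem:spectral} shows that $h(\omega)\omega^{-2}\,d\omega$ is a spectral measure for the angular kernel. We draw one frequency from each octave of this measure, independently:
\begin{itemize}
\item $\omega_0$ is uniform on $(0,1)$, with amplitude $\alpha_0=\sqrt{h(\omega_0)}/\omega_0$;
\item for $1\le s\le T$, $1/\omega_s$ is uniform on $(2^{-s},2^{1-s})$, with $\alpha_s=\sqrt{2^{-s}h(\omega_s)}$;
\item $1/\omega_{T+1}$ is uniform on $(0,2^{-T})$, with $\alpha_{T+1}=\sqrt{2^{-T}h(\omega_{T+1})}$.
\end{itemize}
With independent $g\sim\mathcal N(0,I_d)$ and $\xi_s\sim\mathcal N(0,1)$, a \emph{wave} is the smooth random function
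\begin{equation}\label{eq:wave}
b(x)=\sum_{s=0}^{T+1}\xi_s\,\alpha_s\sin(\omega_s\,g^\top x).
\end{equation}
We also allow $T=\infty$, with the last band omitted. The series then converges uniformly almost surely.

The construction combines familiar devices: Fourier features~\citep{rr}, simulation along random lines~\citep{matheron}, and stratified frequencies~\citep{kks}. Adding all scales into one coordinate, as in Assouad's embedding~\citep{assouad}, keeps the number of features independent of $T$. Binomial expansions of even powers were used for $\ell_p$ distances in~\citep{lms}.

\subsection{The Final Algorithm}
A sum of $M$ waves is only approximately Gaussian, and using it in \eqref{eq:idea} would introduce a bias. The bias comes from terms in which one wave appears more than twice. We cancel all these terms with a rare complex coefficient. Let $z=1$ with probability $1-p$. With probability $p$, let $z=4Pe^{\mathrm i\theta}$, where $\theta\in[0,2\pi)$ has density
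\begin{equation}\label{eq:z}
\frac1{2\pi}\Big(1-\frac{2(1-p)}p\sum_{j\ge2}\frac{\cos j\theta}{(4P)^j}\Big).
\end{equation}
Then $\E z^j=0$ for every $j\ge2$, while $\E|z|$ stays close to $1$ (Lemma~\ref{lem:z}). The kernel estimate of table $\ell$ in Algorithm~\ref{alg} is
\begin{equation}\label{eq:est}
\widehat S^{(\ell)}(q,k)=\operatorname{Re}\varphi^{(\ell)}(q)^\top\psi^{(\ell)}(k)=\frac1{c_P}\operatorname{Re}\Big(\frac{B(q)+B(k)}2\Big)^{2P}.
\end{equation}
With $\widehat S_{ij}=\frac1L\sum_\ell\widehat S^{(\ell)}(Q_i,K_j)$, the output is \eqref{eq:ratio} followed by a projection.

\medskip\noindent
\textbf{Computational Complexity:}
The sketch has $m=(4P+2)L$ real features. Evaluating a wave costs $O(d+T)$, and step 6 uses one sum for the full mask or prefix sums for the causal mask. For these masks the total cost is $O(NLP^2(d+T))$, and the running sums hold $m(d+1)$ numbers. We count exact arithmetic operations and evaluations of $\sin$ and $h$.

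\subsection{Theoretical Analysis of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Take any $Q,K,V$, any mask, and any $T\ge\log_2P+\frac1P\log_2\frac1\mu$, possibly infinite. Then for every row $i$ and every $r\in[1,2]$, Algorithm~\ref{alg} satisfies
\[
\E\|\widehat O_i-O_i\|_2^2\le C_0\,\frac{r^{rP}}{L^{r-1}}\,v^2 .
\qquad\text{In particular,}\qquad
\E\|\widehat O-O\|_\rms^2\le C_0\,\frac{4^P}L\,v^2 .
\]
Moreover, $\E\widehat S_{ij}=S_{ij}$ for every $T$, and for $T=\infty$ we have $\E(\widehat S_{ij}-S_{ij})^2\le C_0\,4^PS_{ij}^2/L$.
\end{theorem}

The variance of \eqref{eq:est} is dominated by rare large values, so taking $r<2$ helps at moderate accuracy. The same effect is known in importance sampling~\citep{cd}.

\begin{corollary}\label{cor:main}
Let $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(32C_0/\varepsilon^2)$, with $T$ as above. Suppose that
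\[
L\ge 32C_0\,4^P/\varepsilon^2,\qquad\text{or that}\quad \Lambda\le P/2\ \text{ and }\ L\ge\exp\big(P+\sqrt{2P\Lambda}\big).
\]
Let $\widehat O$ be the entrywise median of an odd number $n\ge32\log(1/\delta)$ of independent runs. Then $\|\widehat O-O\|_\rms\le\varepsilon v$ with probability at least $1-\delta$.
\end{corollary}

In the form used by~\citep{race}, a total of $L$ tables gives error $O\big(\sqrt{4^P\log(2/\delta)/L}\big)\,v$ with probability $1-\delta$. The proofs are in Appendix~\ref{app:main}.

\medskip\noindent
\textbf{Remark (Choosing $T$):}
The density enters only through $T$, which is added to $d$ in the running time. Thus $T=d$ costs only a constant factor and covers all $\mu\ge(P2^{-d})^P$. No prior knowledge of $\mu$ is needed. Let $\bar K_i$ be the mean of the keys in $\J_i$. The inequalities $\kappa^2\le\sin^2(\pi\kappa/2)=(1+q^\top k)/2\le\pi\kappa/2$ and Jensen's inequality give
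\[
\mu_i^{1/P}\ \ge\ (1+Q_i^\top\bar K_i)/\pi\ \ge\ 2\mu_i^2/\pi .
\]
For the full and causal masks, the middle quantities take time $O(Nd)$ to compute. They yield a valid $T=O(\log(2P/\mu))$.

\subsection{A Sharp Analysis of RACE}

\begin{theorem}\label{thm:race}
For any $Q,K,V$, any mask, any $L\ge1$, $\beta>0$ and $\delta\in(0,1)$, RACE satisfies
\[
\|\widehat O-O\|_\rms\le\Big(\frac{10P}{\beta\mu^{1/P}}+15\sqrt{\frac{\log(3/\delta)}{\mu L}}\Big)\,v
\]
with probability at least $1-\delta$. The same holds for $\max_i\|\widehat O_i-O_i\|_2$ with $\log(3N/\delta)$ in place of $\log(3/\delta)$.
\end{theorem}

The factor $1/\mu$ in the variance is familiar from density estimation with hard hashing~\citep{cs,hbe}. At $\mu=2^{-P}$, both terms of the bound are attained.

\begin{proposition}\label{prop:race}
There is an absolute constant $c>0$ such that, for all $P,L,\beta$ and $d>2^P$, some full-mask input with $\mu\ge2^{-P}$ and $v=1$ makes RACE incur
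\[
\E\|\widehat O-O\|_\rms^2\ge c\,\min\Big\{1,\ \frac{P^2}{\beta^2}+\frac{2^P}L\Big\}.
\]
\end{proposition}

Hence RACE needs $\Omega(4^P/\varepsilon^2)$ features for RMS error $\varepsilon$ below an absolute constant, whatever the temperature. Nor can the density be dropped from its bound. Place two keys at angles $\pi-\eta$ and $\pi-2\eta$ from the query, and let $\eta\to0$ with $L$ and $\beta$ fixed. The true weights have ratio $2^P$. The estimated weights converge to the same positive number, since $\phi$ is continuous and positive.

\medskip\noindent
\textbf{Remark (Causal masking):}
Our proofs treat each row separately and combine the rows by convexity, so dependence between prefixes plays no role. The hypothesis $D_i\ge C_1N$ of~\citep{race} must fail for the first rows of a long causal sequence. The density $D_i/|\J_i|$ is its appropriate replacement. Appendix~\ref{app:race} has the proofs.

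\section{Lower Bounds}

An \emph{oblivious scheme with $m$ features} draws maps $\varphi,\psi$ from the unit sphere to $\R^m$, independently of the input. Its output in row $i$ is a scalar multiple of $\sum_{j\in\J_i}\varphi(Q_i)^\top\psi(K_j)V_j$, where the scalar may depend on everything. Features may be signed, biased or asymmetric. RACE, YOSO and Algorithm~\ref{alg} are all of this form.

\begin{theorem}\label{thm:lower}
Let $d\ge4m+2^P+5$. For every oblivious scheme with $m$ features:
\begin{enumerate}
\item[(a)] some pair $q,k$ with $\kappa(q,k)\ge1/2$ has
\[
\E\Big(\frac{\varphi(q)^\top\psi(k)}{\kappa(q,k)^P}-1\Big)^2\ge\frac1{24}\min\Big\{1,\frac{4^P}m\Big\};
\]
\item[(b)] some full-mask input with $\mu\ge2^{-P}$ and $v=1$ has
\[
\E\|\widehat O-O\|_\rms^2\ge\frac1{7200}\min\Big\{1,\frac{2^P}m\Big\}.
\]
\end{enumerate}
\end{theorem}

By (a), the relative variance $O(P4^P/m)$ in Theorem~\ref{thm:main} is optimal up to a factor $O(P)$. By (b), for each fixed $P$ the dimension-free number of features needed for output error $\varepsilon v$ is $\Theta(\varepsilon^{-2})$, with or without a density assumption. The proof is in Appendix~\ref{app:lower}.

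\section{Conclusion}

Angular attention can be sketched obliviously, under any mask, with an error and a number of features that do not depend on the density. At fixed accuracy the optimal number of features lies between $\Omega(2^P)$ and $e^{P+O(\sqrt P)}$. We do not determine the base of this exponential. For dense inputs, with $\mu$ well above $(2/e)^P$, Theorem~\ref{thm:race} gives the smaller feature count. Our constants are large and unoptimized, and we have not studied rounding error, gradient variance or empirical performance.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze one wave, then one table, and then pass from the kernel to the attention output.

\subsection{Setup and notation}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The symbol $\|\cdot\|$ is the Euclidean norm, and $G,G_1,G_2,\dots$ are standard Gaussians. For fixed unit vectors $q,k$, write $\kappa=\kappa(q,k)$ and $\bar\kappa=\kappa+2^{-T}$. If $k=-q$, then $B(q)+B(k)=0$ because waves are odd, and the estimate \eqref{eq:est} is exact. In the next subsection we therefore assume $k\ne-q$.

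\subsection{Kernel construction}

The first lemma represents $\kappa$ as an integral of squares.

\begin{lemma}[Spectral representation]\label{lem:spectral}
We have $0<h\le1.02$, and
\[
\int_0^\infty\E_g\Big(\frac{\sin(\omega g^\top q)+\sin(\omega g^\top k)}2\Big)^2\,\frac{h(\omega)}{\omega^2}\,d\omega=\kappa .
\]
\end{lemma}

\begin{proof}
Since $\cosh u-1\ge u^2/2$, we have $h\le8\pi^{-2}\sqrt{\pi/2}<1.02$. For $\rho=q^\top k$, the Gaussian characteristic function gives
\[
\E\big[\sin(\omega g^\top q)\sin(\omega g^\top k)\big]=e^{-\omega^2}\sinh(\omega^2\rho).
\]
Let $I(\rho)$ be the integral of this expression against $h(\omega)\omega^{-2}d\omega$. For $\rho\in[0,1]$, substitute $\lambda=\omega^2$ and write $\sinh(\lambda\rho)/\lambda=\int_0^\rho\cosh(\lambda x)\,dx$. By Tonelli's theorem,
\[
I(\rho)=\frac4{\pi^2}\int_0^\rho\!\int_0^\infty\!\int_0^\infty\cosh(\lambda x)e^{-\lambda\cosh u}\,d\lambda\,du\,dx
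=\frac4{\pi^2}\int_0^\rho\!\int_0^\infty\frac{\cosh u}{\cosh^2u-x^2}\,du\,dx .
\]
The substitution $y=\sinh u$ evaluates the inner integral as $\pi/(2\sqrt{1-x^2})$. Thus $I(\rho)=\frac2\pi\arcsin\rho$, and by oddness this also holds for $\rho<0$. The integral in the statement equals $(I(1)+I(\rho))/2=\kappa$.
\end{proof}

Given $g$ and the frequencies, $(b(q)+b(k))/2$ is a centered Gaussian with variance
\[
Y=\sum_s\alpha_s^2\Big(\frac{\sin(\omega_sg^\top q)+\sin(\omega_sg^\top k)}2\Big)^2 .
\]
Because every octave is represented, $Y$ is rarely much larger than $\bar\kappa$.

\begin{lemma}[A single wave]\label{lem:wave}
We have $\E Y=\kappa$ and $Y\le5\bar\kappa(1+G^2)$, where $G=g^\top(q+k)/\|q+k\|$.
\end{lemma}

\begin{proof}
For any function $F\ge0$, the quantity $\E[\alpha_s^2F(\omega_s)]$ is the integral of $F(\omega)h(\omega)\omega^{-2}$ over band $s$. The bands partition $(0,\infty)$ up to endpoints, so Lemma~\ref{lem:spectral} gives $\E Y=\kappa$.

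Put $t=|g^\top(q+k)|/2$. The sum-to-product formula gives $|\sin(\omega g^\top q)+\sin(\omega g^\top k)|/2\le\min\{1,\omega t\}$. Therefore
\[
Y\le1.02\Big(t^2+\sum_{s\ge1}\min\{2^{-s},2^st^2\}+2^{-T}\Big)\le1.02\,\big(t^2+4t+2^{-T}\big).
\]
Here the terms with $2^st\le1$ sum to at most $2t$, and so do the remaining terms. Now $t=\sigma|G|$, where $\sigma=\|q+k\|/2=\sin(\pi\kappa/2)\le\min\{1,\pi\kappa/2\}$. Hence $t^2+4t\le3\sigma(1+G^2)\le\frac{3\pi}2\kappa(1+G^2)$, and the bound follows.
\end{proof}

Next we record the moments of the complex coefficients.

\begin{lemma}[Mixing coefficients]\label{lem:z}
Formula \eqref{eq:z} defines a probability density, and
\[
\E z=1-p,\qquad \E z^j=0\ \ (j\ge2),\qquad \E|z|\le1+1/P,\qquad \E|z|^2\le5,\qquad |z|\le4P .
\]
\end{lemma}

\begin{proof}
The subtracted term has integral zero and absolute value at most $8P^2/(4P(4P-1))<1$, so \eqref{eq:z} is a density. Its Fourier coefficients are $\E e^{\mathrm i\theta}=0$ and $\E e^{\mathrm ij\theta}=-\frac{1-p}p(4P)^{-j}$ for $j\ge2$. This gives the first two claims. The others follow from $4Pp=1/P$ and $(4P)^2p=4$.
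\end{proof}

Combining these facts shows that a table is exactly unbiased and has the moments of the ideal estimator \eqref{eq:idea}, up to constants.

\begin{lemma}[A single table]\label{lem:table}
We have $\E\widehat S^{(\ell)}(q,k)=\kappa^P$. For every $r\in[1,2]$,
\[
\big(\E|\widehat S^{(\ell)}(q,k)|^r\big)^{1/r}\le Cr^P\bar\kappa^P .
\]
\end{lemma}

\begin{proof}
Let $Z=(B(q)+B(k))/2$, and let $Y_a$ be the variable $Y$ of wave $a$. Condition on everything except the coefficients $\xi$. Then $Z$ is distributed as $\sum_a\sqrt{z_a}\sqrt{Y_a}\,G_a$.

\smallskip\noindent\textbf{(1) Mean.}
The identity $\E(\sum_au_aG_a)^{2P}=(2P-1)!!\,(\sum_au_a^2)^P$ holds for real $u$. Both sides are polynomials in $u$, so it also holds for complex $u$. Thus
\[
\E Z^{2P}=(2P-1)!!\;\E\Big(\sum_az_aY_a\Big)^P .
\]
All the $z_a$ and $Y_a$ are independent and have finite moments. By Lemma~\ref{lem:z}, each term of the expansion with a repeated index has mean zero. Each of the other $M(M-1)\cdots(M-P+1)$ terms has mean $((1-p)\kappa)^P$. Hence $\E Z^{2P}=c_P\kappa^P$.

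\smallskip\noindent\textbf{(2) Reduction to the conditional variance.}
Put $n=Pr\in[1,2P]$ and $\Sigma=\sum_a|z_a|Y_a$. Conditionally, $Z$ is a centered Gaussian vector in $\mathbb C=\R^2$. So $|Z|^2$ is distributed as $\lambda_1G_1^2+\lambda_2G_2^2$, where $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=\Sigma$. By convexity,
\begin{equation}\label{eq:cond}
\E|Z|^{2n}\le\E|G|^{2n}\;\E\Sigma^n .
\end{equation}

\smallskip\noindent\textbf{(3) Moments of $\Sigma$.}
We bound these through the exponential moment, as in~\citep{ahle}. Put $\lambda=n/(M\bar\kappa)$. The inequality $x^n\le(n/e)^ne^x$ for $x\ge0$ gives
\[
\E\Sigma^n\le(M\bar\kappa)^ne^{-n}\,\E e^{\lambda\Sigma}.
\]
For a single summand $x=\lambda|z|Y$, Lemmas~\ref{lem:wave} and~\ref{lem:z} and the choice $M=160P^2$ give
\[
\E x\le\frac{n+2}M,\qquad x\le\frac{10P}M\,|z|\,(1+G^2)\le\frac{1+G^2}4 .
\]
Use $e^x\le1+x+x^2e^x/2$ and the independence of $z$ and $G$. This yields
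\[
\E e^x\le1+\frac{n+2}M+\frac{50P^2}{M^2}\,\E|z|^2\;\E\big[(1+G^2)^2e^{(1+G^2)/4}\big]\le1+\frac{n+C}M .
\]
Thus $\E e^{\lambda\Sigma}\le e^{n+C}$, and so $\E\Sigma^n\le C(M\bar\kappa)^n$.

\smallskip\noindent\textbf{(4) Conclusion.}
By Stirling's formula, $\E|G|^{2x}=2^x\Gamma(x+\frac12)/\sqrt\pi$ is within absolute constant factors of $(2x/e)^x$ for $x\ge1$. Also $(1-p)^P\ge3/4$ and $M(M-1)\cdots(M-P+1)\ge M^P/2$. Hence $c_P\ge c\,(2PM/e)^P$. On the other hand, \eqref{eq:cond} and step (3) give $(\E|Z|^{2Pr})^{1/r}\le C\,(2PrM\bar\kappa/e)^P$. Dividing proves the claim.
\end{proof}

\subsection{From kernels to attention}

The next deterministic lemma bounds the error of the ratio by a single linear statistic. It needs no separate control of the denominator. Sums over $j$ range over $\J_i$.

\begin{lemma}[Linearizing the ratio]\label{lem:ratio}
Let $\widehat S_{ij}$ be any real numbers. Let $\widehat O_i$ be the projection of \eqref{eq:ratio} onto the centered ball of radius $\max_{j\in\J_i}\|V_j\|$, or $0$ if the denominator vanishes. Put $y_{ij}=\big(2(V_j-O_i),\,4v\big)\in\R^{d+1}$. Then $\|y_{ij}\|\le6v$ and
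\[
\|\widehat O_i-O_i\|\le\min\Big\{2v,\ \Big\|\frac1{D_i}\sum_j(\widehat S_{ij}-S_{ij})\,y_{ij}\Big\|\Big\}.
\]
\end{lemma}

\begin{proof}
Both $O_i$ and $\widehat O_i$ lie in the ball. This gives the bound $2v$, and also $\|y_{ij}\|\le\sqrt{32}\,v\le6v$. Put $U=\sum_j\widehat S_{ij}(V_j-O_i)/D_i$ and $w=\sum_j\widehat S_{ij}/D_i$. Since $\sum_jS_{ij}(V_j-O_i)=0$, the vector in the statement is $(2U,\,4v(w-1))$.

If $|w-1|\le1/2$, then \eqref{eq:ratio} differs from $O_i$ by $U/w$, which has norm at most $2\|U\|$. Projection does not increase the distance to $O_i$. If $|w-1|>1/2$, the error is at most $2v\le4v|w-1|$.
\end{proof}

We also need to sum perturbed powers along a row. For $\eta\ge0$, Minkowski's inequality gives
\begin{equation}\label{eq:mink}
\sum_j\big(\kappa(Q_i,K_j)+\eta\big)^P\le|\J_i|\big(\mu_i^{1/P}+\eta\big)^P\le D_i\exp\big(P\eta\,\mu^{-1/P}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
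The two claims about $\widehat S_{ij}$ follow from Lemma~\ref{lem:table} and the independence of the tables. Now fix $i$ and put
\[
X_\ell=\frac1{D_i}\sum_j\widehat S^{(\ell)}(Q_i,K_j)\,y_{ij}.
\]
These vectors are i.i.d. By unbiasedness and Lemma~\ref{lem:ratio}, $\|\widehat O_i-O_i\|\le\|\frac1L\sum_\ell(X_\ell-\E X_\ell)\|$. The hypothesis on $T$ says that $P2^{-T}\mu^{-1/P}\le1$. So the triangle inequality in $L^r$, Lemma~\ref{lem:table} and \eqref{eq:mink} give
\[
(\E\|X_1\|^r)^{1/r}\le\frac{6v\,Cr^P}{D_i}\sum_j\big(\kappa(Q_i,K_j)+2^{-T}\big)^P\le Cr^Pv .
\]
Next we use a vector form of the von Bahr--Esseen inequality~\citep{vbe}. By symmetrization with random signs $\epsilon_\ell$, and because $r\le2$,
\[
\E\Big\|\sum_\ell(X_\ell-\E X_\ell)\Big\|^r\le2^r\,\E\Big\|\sum_\ell\epsilon_\ell X_\ell\Big\|^r\le2^r\,\E\Big(\sum_\ell\|X_\ell\|^2\Big)^{r/2}\le2^rL\,\E\|X_1\|^r .
\]
Hence $\E\|\widehat O_i-O_i\|^r\le Cr^{rP}L^{1-r}v^r$. Finally, $\|\widehat O_i-O_i\|^2\le(2v)^{2-r}\|\widehat O_i-O_i\|^r$. This proves the bound for row $i$. Taking $r=2$ and averaging over $i$ gives the RMS bound.
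\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In the first case take $r=2$. In the second take $r=1+x$ with $x=\sqrt{2\Lambda/P}\le1$, so that $\log L\ge P+Px$. Since $(1+x)\log(1+x)\le x+x^2/2$,
\[
\log\big(r^{rP}L^{1-r}\big)\le P(x+x^2/2)-x(P+Px)=-\Lambda .
\]
In both cases one run has mean squared RMS error at most $\varepsilon^2v^2/32$.

Call a run \emph{good} if its RMS error is at most $\varepsilon v/2$. By Markov's inequality this has probability at least $7/8$. By Hoeffding's inequality, at least $3n/4$ runs are good, except with probability $e^{-n/32}\le\delta$. In any given entry, at least $n/2$ runs deviate from $O$ at least as much as the median does, and at least $n/4$ of these are good. So the squared error of the median in that entry is at most $4/n$ times the sum of the squared errors of the good runs. Summing over entries gives $\|\widehat O-O\|_\rms^2\le4(\varepsilon v/2)^2$.
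\end{proof}

\section{Proofs for RACE}\label{app:race}

Let $f(t)=\tanh(\beta\tanh t)$, and let $w_1,\dots,w_P$ be the rows of $W$. As observed in~\citep{race}, the softmax over corners factorizes. Explicitly, $\phi_u(x)=\prod_t(1+u_tf(w_t^\top x))/2$, and so
\begin{equation}\label{eq:prod}
\phi(q)^\top\phi(k)=\prod_{t=1}^P\frac{1+f(w_t^\top q)f(w_t^\top k)}2\in[0,1].
\end{equation}

\begin{lemma}[Bias of one hyperplane]\label{lem:bit}
Let $\Delta=\E(1-|f(G)|)$. Then $c\min\{1,1/\beta\}\le\Delta\le5/(4\beta)$. The mean of \eqref{eq:prod} is $\tilde\kappa^P$ for some $\tilde\kappa=\tilde\kappa(q,k)\in[0,1]$ with $|\tilde\kappa-\kappa|\le\Delta$.
\end{lemma}

\begin{proof}
The factors of \eqref{eq:prod} are i.i.d. Let $\tilde\kappa$ be their mean. Replacing $f$ by the sign function turns this mean into $\kappa$~\citep{charikar}. The replacement changes a factor by $(1-|f(a)f(a')|)/2\le\frac12(1-|f(a)|)+\frac12(1-|f(a')|)$, where $a,a'$ are standard Gaussians. Hence $|\tilde\kappa-\kappa|\le\Delta$.

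For $t\ge0$ we have $1-\tanh t\le2e^{-2t}$ and $\tanh t\ge\frac34\min\{t,1\}$. Therefore
\[
\Delta\le2\Big(\frac{\sqrt{2/\pi}}{1.5\beta}+\Pr(|G|>1)\,e^{-1.5\beta}\Big)\le\frac5{4\beta}.
\]
The lower bound holds because $|f(G)|\le\tanh1$ whenever $|G|\le1/\beta$.
\end{proof}

We use Bernstein's inequality in Hilbert space, a consequence of~\citep[Theorem 3.4]{pinelis}. If $Z_\ell$ are independent centered vectors with $\|Z_\ell\|\le H$ and $\sum_\ell\E\|Z_\ell\|^2\le\sigma^2$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_\ell Z_\ell\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Ht/3}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
The output of RACE is a convex combination of the visible values, so Lemma~\ref{lem:ratio} applies with a trivial projection. Put $b=P\Delta\mu^{-1/P}$, so that $8b\le10P/(\beta\mu^{1/P})$. If $b>1/4$ or $v=0$, the bound $2v$ suffices. Assume otherwise.

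\smallskip\noindent\textbf{(1) Bias.}
By convexity, $|\tilde\kappa^P-\kappa^P|\le(\kappa+\Delta)^P-\kappa^P$. So \eqref{eq:mink} gives
\[
\frac1{D_i}\sum_j|\E\widehat S_{ij}-S_{ij}|\le e^b-1\le\frac{4b}3\le\frac13 .
\]
Define $X_\ell$ as in the proof of Theorem~\ref{thm:main}, now with the RACE table $\widehat S^{(\ell)}$ given by \eqref{eq:prod}. Lemma~\ref{lem:ratio} yields
\[
\|\widehat O_i-O_i\|\le8bv+\Big\|\frac1L\sum_\ell(X_\ell-\E X_\ell)\Big\| .
\]

\smallskip\noindent\textbf{(2) Fluctuation.}
The variable $w=\sum_j\widehat S^{(\ell)}(Q_i,K_j)/D_i$ lies in $[0,1/\mu]$ and has mean at most $4/3$. Also $\|X_\ell\|\le6vw$. Hence $\|X_\ell-\E X_\ell\|\le12v/\mu$ and $\E\|X_\ell-\E X_\ell\|^2\le48v^2/\mu$. Put $\zeta_i=(\|\widehat O_i-O_i\|/v-8b)_+$. For $0<\tau\le2$, inequality \eqref{eq:bern} gives
\[
\Pr(\zeta_i\ge\tau)\le2\exp\Big(-\frac{\mu L\tau^2}{96+8\tau}\Big)\le2e^{-\mu L\tau^2/112}.
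\]
The final bound also holds for $\tau>2$, since $\zeta_i\le2$. Integrating the tail gives $\E\exp(\mu L\zeta_i^2/224)\le3$.

\smallskip\noindent\textbf{(3) Combining the rows.}
By Jensen's inequality, $\E\exp\big(\frac{\mu L}{224}\cdot\frac1N\sum_i\zeta_i^2\big)\le3$, whatever the dependence between rows. By Markov's inequality, $(\frac1N\sum_i\zeta_i^2)^{1/2}\le15\sqrt{\log(3/\delta)/(\mu L)}$ with probability at least $1-\delta$. The triangle inequality now gives the RMS bound. For the maximum, use $\E\exp(\mu L\max_i\zeta_i^2/224)\le3N$ instead.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:race}]
Let $e_0,\dots,e_{2^P}$ be orthonormal, and take $N=2^P+1$. All queries equal $e_0$. One key equals $e_0$ and has value $-e_0$. The other $2^P$ keys are orthogonal to $e_0$ and have value $e_0$. Then $O=0$ and $\mu=2/N\ge2^{-P}$.

Let $U_0\le1$ be the estimated weight of the first key, let $U_1$ be the total estimated weight of the others, and put $Z=U_1-U_0$. Every row has error
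\[
\frac{|Z|}{U_0+U_1}\ge\frac{|Z|}{2+|Z|}\ge\frac13\min\{1,|Z|\}.
\]
By \eqref{eq:prod}, $\E U_1=1$ and $\E U_0=((1+\E f(G)^2)/2)^P$. Since $\Delta\le1-\E f(G)^2\le2\Delta$, the mean $b=\E Z=1-\E U_0$ satisfies
\[
c\min\{1,P\Delta\}\le b\le P\Delta .
\]
In particular $b\ge c\min\{1,P/\beta\}$ by Lemma~\ref{lem:bit}. We distinguish three cases.

\smallskip\noindent\textbf{Case 1:} $P\Delta>0.01$. Take the orthogonal keys to be $e_1,\dots,e_{2^P}$. Within a table and given $We_0$, their weights are independent, lie in $[0,1]$ and have mean $2^{-P}$. Hence $\E U_1^2\le2$ and $\E Z^2\le3$. Since $\E Z=b\ge c$, Cauchy--Schwarz gives $\Pr(Z\ge b/2)\ge b^2/12$. The error is therefore at least a constant with constant probability.

\smallskip
In the remaining cases $P\Delta\le0.01$, and we take all the orthogonal keys equal to $e_1$. Write $U_0^{(\ell)}$ and $U_1^{(\ell)}\le2^P$ for the contributions of table $\ell$ before averaging. Let $\mathcal C_\ell$ be the event that $We_0$ and $We_1$ have the same sign pattern in table $\ell$. Then
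\begin{equation}\label{eq:coll}
\Pr(\mathcal C_\ell)=2^{-P},\qquad \E\big[U_1^{(\ell)}\mathbf 1_{\mathcal C_\ell}\big]=\Big(\frac{1+(1-\Delta)^2}2\Big)^P\ge0.99 .
\end{equation}

\smallskip\noindent\textbf{Case 2:} $L\le2^{P-1}$. With probability at least $1/2$, no $\mathcal C_\ell$ occurs. The nonnegative variables $\frac1L\sum_\ell U_1^{(\ell)}(1-\mathbf 1_{\mathcal C_\ell})$ and $1-U_0$ have mean at most $0.01$. So each exceeds $0.1$ with probability at most $0.1$. Hence $Z\le-0.8$ with probability at least $0.3$.

\smallskip\noindent\textbf{Case 3:} $L>2^{P-1}$. By \eqref{eq:coll} and Cauchy--Schwarz, $\operatorname{Var}U_1^{(\ell)}\ge0.98\cdot2^P-1\ge0.48\cdot2^P$. Also $\operatorname{Var}U_0^{(\ell)}\le\E(1-U_0^{(\ell)})\le0.01$. So $U_1^{(\ell)}-U_0^{(\ell)}$ has variance $\sigma^2\ge2^P/3$, and it lies within $2^{P+1}$ of its mean. Therefore
\[
\E Z^2=b^2+\frac{\sigma^2}L,\qquad \E(Z-b)^4\le\frac{3\sigma^4}{L^2}+\frac{4^{P+1}\sigma^2}{L^3}\le\frac{27\sigma^4}{L^2}.
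\]
It follows that $\E Z^4\le216(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2\ge\frac12(b^2+2^P/(3L))$ with probability at least $1/864$.

\smallskip
Each case gives the claimed bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\nu=2^{-P}$ and $F_{ij}=\varphi(e_i)^\top\psi(e_j)$, where the $e_i$ are orthonormal. The matrix $F$ has rank at most $m$. The true kernel matrix on these vectors is $S=(1-\nu)I+\nu\mathbf 1\mathbf 1^\top$.

\begin{proof}[Proof of (a)]
Use $2m$ of the vectors. Every singular value of $S$ is at least $1/2$, so $\|F-S\|_F^2\ge m/4$ by the Eckart--Young theorem. Let $\theta$ be the largest relative mean squared error of an entry. Then
\[
m/4\le\theta\,\|S\|_F^2\le\theta\,(2m+4m^2\nu^2).
\]
Hence $\theta\ge1/(8(1+2m4^{-P}))\ge\frac1{24}\min\{1,4^P/m\}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $b=\lceil4(m+1)/2^P\rceil$, and use $n=b2^P+1\le d$ of the vectors. For each $i\in[n]$, split the other indices into $b$ blocks of size $2^P$. To each $i$ and each of its blocks $I$, associate the following input. All $2^P+1$ queries equal $e_i$, and the keys and values are $K_j=V_j=e_j$ for $j\in\{i\}\cup I$. This input has $\mu\ge2^{-P}$. Every true output row equals $u/2$, where $u=e_i+\nu\sum_{j\in I}e_j$ and $\|u\|^2\le3/2$. Fix a realization of the scheme.

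\smallskip\noindent\textbf{(1) Error on one input.}
If $F_{ii}=0$, every row has error at least $1/2$. Otherwise put $H_{ij}=F_{ij}/F_{ii}-\nu$ for all $j$, and let $w=\sum_{j\in I}H_{ij}e_j$. An output row has the form $\lambda(u+w)/2$ for some scalar $\lambda$. Its error is $\|y\|/2$, where $y=(\lambda-1)u+\lambda w$. The $i$-th coordinate of $y$ is $\lambda-1$. So if $\|y\|\le1/2$, then $\lambda\ge1/2$ and $\|w\|\le2(1+\|u\|)\|y\|\le5\|y\|$. In either case,
\begin{equation}\label{eq:one}
\|\widehat O-O\|_\rms^2\ge\frac1{100}\min\Big\{1,\sum_{j\in I}H_{ij}^2\Big\}.
\end{equation}

\smallskip\noindent\textbf{(2) Most rows of $H$ are noisy.}
Call $i$ \emph{quiet} if $F_{ii}\ne0$ and $\sum_{j\ne i}H_{ij}^2\le1/4$. Suppose there are $n_0$ quiet indices. The principal submatrix of $H$ on them has rank at most $m+1$, trace $n_0(1-\nu)$, and squared Frobenius norm at most $2n_0(1-\nu)^2$. The inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2$, used in the same way in~\citep{alon}, gives $n_0\le2(m+1)\le n/2$.

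\smallskip\noindent\textbf{(3) Averaging.}
Suppose $i$ is not quiet. By step (1) and the subadditivity of $\min\{1,\cdot\}$, the squared errors on its $b$ inputs sum to at least $1/400$. So the average squared error over all $nb$ inputs is at least $1/(800b)$, for every realization. Taking expectations, some fixed input has expected squared error at least $1/(800b)$. Finally, $b\le9\max\{1,m/2^P\}$.
\end{proof}

\end{document}
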